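\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\renewcommand{\P}{\mathrm{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\lb}{\lambda}
\newcommand{\ve}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\orig}{\mathrm{or}}
\newcommand{\ef}{\mathrm{ef}}
\newcommand{\gr}{\mathrm{gr}}
\newcommand{\CV}{\mathrm{CV}}
\DeclareMathOperator{\tr}{tr}

\title{On the Inconsistency of the Bootstrap Approach for\\ Cross-Validated Support Vector Machines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
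We study Efron's bootstrap for support vector machines (SVMs) whose regularization parameter is chosen by $K$-fold cross-validation on every resample. For smooth convex losses and Mat\'ern kernels of Sobolev order $s$ in dimension $d$, there is a sharp threshold at $s=(K-\frac12)d$. Above it, the resampled SVM keeps the oracle rate. Below it, the resampled SVM overfits. For the least squares loss and a wide search interval it then does not even converge to the regression function, although the original SVM does. Keeping all copies of an observation in one fold removes the threshold, but yields confidence balls whose coverage can tend to zero.
\end{abstract}

\section{Introduction}

Christmann and Hable \cite{CH} proved that Efron's bootstrap \cite{Efron} consistently estimates the distribution of an SVM with a smooth convex loss and a fixed regularization parameter $\lb$. The limit theorem behind their result \cite{Hable} admits a data-dependent $\lb$, provided that it converges quickly to a positive constant. For the least squares loss, a bootstrap theory for deterministic sequences $\lb\to0$ is given in \cite{SV}. In applications, however, $\lb$ is chosen by cross-validation, and the bootstrap principle asks us to repeat this choice on each resample. The copies of one observation may then be used both for training and for validation. We ask how smooth the kernel must be for the SVM to withstand this.

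That ties can disturb cross-validation is well known, see e.g.\ \cite[p.\,51]{Silverman}, \cite{CvdL}, and \cite{TW}. The preference for overly complex models on bootstrap samples was analysed for parametric likelihoods in \cite{SJ} and documented further in \cite{BS,JBB}. A similar effect of positively correlated errors on bandwidth selection was found in \cite{Hart}. One remedy is to freeze the tuning parameter, cf.\ \cite{HK}. Another is to form the folds before resampling. This is done for a different purpose in \cite{Cai}, where it is noted that the effective training size shrinks. We are not aware of an earlier result which decides when the resampled, cross-validated SVM is consistent.

The answer is a threshold. If the effective dimension of the kernel grows like $\lb^{-\gamma}$, then the variance penalty in the cross-validation criterion is multiplied, on a resample, by
\[
\frac{1-(2K-1)\gamma}{K(1-\gamma)} .
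\]
For Mat\'ern kernels $\gamma=d/(2s)$, and this factor is negative exactly if $s<(K-\frac12)d$. With five or ten folds, the customary choices $s-d/2\in\{\frac12,\frac32,\frac52\}$ are on the wrong side in every dimension. We also compute the factor by which the bootstrap misjudges the size of the sampling error above the threshold, and when the folds are formed first.

Section 2 describes the estimators, the results are stated in Section 3, and Section 4 contains the tools and the proofs.

\section{Support Vector Machines and Cross-Validation}

Let $Z_i=(X_i,Y_i)$, $1\le i\le n$, be independent copies of a pair $(X,Y)$ with distribution $\P$ on $\cX\times\cY$, where $\cY\subset\R$. Let $k$ be a bounded measurable kernel with separable reproducing kernel Hilbert space $H$, and put $\Phi(x)=k(\cdot,x)$. For a measurable loss $L:\cX\times\cY\times\R\to[0,\infty)$ and a distribution $\mathrm Q$, the risk and the SVM are
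\[
\cR_{\mathrm Q}(f)=\E_{\mathrm Q}L(X,Y,f(X)),\qquad
f_{\mathrm Q,\lb}=\arg\min_{f\in H}\ \cR_{\mathrm Q}(f)+\tfrac{\lb}{2}\|f\|_H^2 ,
\]
see \cite{SC}. The factor $\frac12$ only rescales $\lb$. By the least squares loss we mean $\frac12(y-t)^2$.

We describe resampling by weights. For $U\in\R^n$ let $\overline U=n^{-1}\sum_iU_i$ and $\P_U=n^{-1}\sum_iU_i\delta_{Z_i}$. Products and functions of vectors are taken coordinatewise, and $\P[\cdot]$, $\P_U[\cdot]$ denote integrals. If $U\ge0$ and $\overline U=1$, we write $\cR_U$ and $f_{U,\lb}$ for the risk and the SVM of $\P_U$. Draw $i_1,\dots,i_n$ independently and uniformly from $\{1,\dots,n\}$, independently of the data, and let $M_i=\#\{t:i_t=i\}$. Then $f_{\one,\lb}$ is the SVM of the sample and $f_{M,\lb}$ is the SVM of the resample.

Fix $K\ge2$ and put $\rho=1-1/K$. Let $n$ be a multiple of $K$, and split $\{1,\dots,n\}$ into blocks $I_1,\dots,I_K$ of equal size. We compare three schemes, specified by the number $C_i^j$ of copies of $Z_i$ in fold $j$:
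\begin{itemize}
\item[(or)] the \emph{original} sample is split, $C_i^j=1\{i\in I_j\}$;
\item[(ef)] \emph{Efron's} resample is split like any other data set, $C_i^j=\#\{t\in I_j:i_t=i\}$;
\item[(gr)] the copies of each observation are \emph{grouped} in one fold, $C_i^j=M_i1\{i\in I_j\}$.
\end{itemize}
The validation weights $V^j$ and the training weights $A^j$ are the vectors $C^j$ and $\sum_{l\ne j}C^l$, rescaled to have mean one. An empty fold has exponentially small probability and is ignored. For $\sigma\in\{\orig,\ef,\gr\}$ let $\lb_\sigma$ be a measurable minimizer of
\[
\CV_\sigma(\lb)=\frac1K\sum_{j=1}^K\cR_{V^j}(f_{A^j,\lb})
\]
over a deterministic search interval $[\lb_n,1]$. The final estimators are
\[
f_\orig=f_{\one,\lb_\orig},\qquad f_\ef=f_{M,\lb_\ef},\qquad f_\gr=f_{M,\lb_\gr}.
\]

\section{Consistency and Inconsistency of Cross-Validated Bootstrap SVMs}

For a bounded function $h$ on $\cX$, let $T_h=\P[h\,\Phi\otimes\Phi]$. This is a trace class operator on $H$.

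\begin{assumption}\label{ass}
(i) The loss is convex and twice differentiable in its last argument $t$. For $t$ in any bounded interval, $L$, $L'$, $L''$, and $1/L''$ are bounded and $L''$ is Lipschitz continuous in $t$, all uniformly in $(x,y)$.

(ii) There is $f_0\in H\setminus\{0\}$ such that $\xi:=L'(X,Y,f_0(X))$ satisfies $\E(\xi\,|\,X)=0$, and $v(x):=\E(\xi^2|X=x)$ is bounded away from zero.

(iii) Put $w(x):=\E(L''(X,Y,f_0(X))\,|\,X=x)$, $\|f\|_w^2:=\P[wf^2]$, and $T:=T_w$. There are $\gamma\in(0,1)$ and $C,c_0>0$ such that
\begin{equation}\label{kernel}
\|f\|_\infty\le C\|f\|_H^\gamma\|f\|_w^{1-\gamma}\ \ (f\in H),\qquad
N(\lb):=\tr\bigl((T+\lb)^{-1}T_v\bigr)\sim c_0\lb^{-\gamma}\ \ (\lb\to0).
\end{equation}
\end{assumption}

Part (i) holds for the logistic loss for classification. If $\cY$ is bounded, it also holds for the least squares loss and the logistic loss for regression. Part (ii) says that the Bayes function lies in $H$ and that there is noise. The first condition in \eqref{kernel} is the one used in \cite{SHS}. For Mat\'ern kernels both conditions hold with $\gamma=d/(2s)$, see Lemma \ref{matern}. For the least squares loss, $f_0$ is the regression function and $\|\cdot\|_w$ is the norm of $L_2(\P_X)$.

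Define the excess risk, the approximation error, and the oracle rate by
\[
\cE(f)=\cR_\P(f)-\cR_\P(f_0),\qquad a(\lb)=\cE(f_{\P,\lb}),\qquad e_n=\inf_{0<\lb\le1}\bigl(a(\lb)+\lb^{-\gamma}/n\bigr).
\]
We will see that $a(\lb)=O(\lb)$, so that $e_n=O(n^{-1/(1+\gamma)})$. The sampling error and its bootstrap version are those of \cite{CH}, evaluated at the selected parameters. Their sizes are
\[
\omega_\orig=\|f_{\one,\lb_\orig}-f_{\P,\lb_\orig}\|_w,\qquad
\omega_\sigma=\|f_{M,\lb_\sigma}-f_{\one,\lb_\sigma}\|_w\quad(\sigma=\ef,\gr).
\]
Finally, put
\[
\theta_\orig=1,\qquad \theta_\ef=\frac{1-(2K-1)\gamma}{K(1-\gamma)},\qquad\theta_\gr=2 .
\]
Limits and asymptotic equivalences of random variables are understood in probability.

\begin{theorem}\label{thmA}
Let Assumption \ref{ass} hold and let $n\lb_n^{1+\gamma}\to0$. Suppose either that $\lb_n^{-\gamma}\le n^p$ for some $p<1/2$, or that $L$ is the least squares loss and $\lb_n^{-\gamma}=o(n)$.

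(a) If $(2K-1)\gamma>1$, then
\[
\lb_\ef/\lb_n\to1,\qquad \cE(f_\ef)\sim(1-\gamma)c_0\lb_n^{-\gamma}/n,\qquad
\cE(f_\ef)/e_n\to\infty,\qquad \omega_\ef/\omega_\orig\to\infty .
\]

(b) Let $\theta_\sigma>0$, i.e., let $\sigma\in\{\orig,\gr\}$, or let $\sigma=\ef$ and $(2K-1)\gamma<1$. Then $\cE(f_\sigma)=O_\P(e_n)$. If moreover
\begin{equation}\label{bias}
a(\lb)\sim a_0\lb^\beta\quad(\lb\to0)\qquad\text{for some }a_0,\beta>0,
\end{equation}
then
\[
\lb_\sigma/\lb_\orig\to\theta_\sigma^{1/(\beta+\gamma)},\qquad
\omega_\sigma^2/\omega_\orig^2\to\theta_\sigma^{-\gamma/(\beta+\gamma)},\qquad
\|f_{M,\lb_\orig}-f_{\one,\lb_\orig}\|_w/\omega_\orig\to1 .
\]
\end{theorem}

The condition $n\lb_n^{1+\gamma}\to0$ makes the search interval extend beyond the optimal parameter. The choice $\lb_n=1/n$ is allowed for every loss if $\gamma<1/2$, and for the least squares loss in any case. Condition \eqref{bias} holds with $\beta=2$ whenever $f_0$ is in the range of $T^{1/2}$, see Step 1 below.

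The next theorem lets the search continue until the effective dimension is of order $n$, and in part (a) far beyond that point.

\begin{theorem}\label{thmB}
Let Assumption \ref{ass} hold for the least squares loss.

(a) If $(2K-1)\gamma>1$ and $e^{-n}\le\lb_n\le\tau n^{-1/\gamma}$ for some $\tau<\infty$, then there is $c>0$ such that
\[
\Pr\bigl(\|f_\ef-f_0\|_{L_2(\P_X)}\ge c\bigr)\to1 .
\]

(b) There is $\tau_0<\infty$ such that Theorem \ref{thmA}(b) holds whenever $\lb_n\ge\tau_0n^{-1/\gamma}$ and $n\lb_n^{1+\gamma}\to0$.
\end{theorem}

Consider for instance a Mat\'ern kernel and $\lb_n=\tau n^{-2s/d}$ with $\tau\ge\tau_0$. The original SVM attains the oracle rate for every $s>d/2$. \emph{Its bootstrap replicate is consistent if $s>(K-\frac12)d$ and inconsistent if $s<(K-\frac12)d$.}

Even where the replicate is consistent, neither way of repeating the cross-validation gives the nominal confidence level.

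\begin{corollary}\label{cor}
Let the assumptions of Theorem \ref{thmA} and \eqref{bias} hold, and let $\alpha\in(0,1)$. Let $q_\sigma$ be the conditional $(1-\alpha)$-quantile of $\omega_\sigma$ given the data. The probability that the ball $\{f:\|f-f_\orig\|_w\le q_\sigma\}$ contains $f_{\P,\lb_\orig}$ tends to $0$ for $\sigma=\gr$. It tends to $1$ for $\sigma=\ef$, provided that $(2K-1)\gamma\ne1$.
\end{corollary}

By the last limit in Theorem \ref{thmA}(b), freezing the parameter at $\lb_\orig$ gives the right radius to first order.

The threshold comes from two competing effects. Resampling makes the fits on the training folds noisier, which adds $(1-\gamma)N(\lb)/(2n)$ to the original penalty $(1-\gamma)N(\lb)/(2\rho n)$. The copies shared between the folds reward the fitting of noise, which subtracts $N(\lb)/n$. Neither the loss nor $\P$ affects the sign of the sum, once $\gamma$ is given.

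We do not treat non-smooth losses, $K\to\infty$, or the critical case $(2K-1)\gamma=1$. We also leave open whether the lower bound on $\lb_n$ in Theorem \ref{thmB}(b) can be dropped.

\section{Proofs}

\subsection{Tools for the proofs}

We write $\|\cdot\|_q$ for the Schatten norms and $\|\cdot\|$ for Hilbert space and operator norms. Constants implied by $\lesssim$, $\asymp$, and $O$ do not depend on $n$ or $\lb$. The letter $\delta$ denotes a positive constant which may decrease from line to line. An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has probability $O(n^{-m})$ for every $m$, uniformly in $\lb$. We write $\zeta\prec b$ or $\zeta=O_\prec(b)$ if, for every $\kappa>0$, $|\zeta|\le n^\kappa b$ w.o.p.

We need three probability inequalities.

\begin{theorem}[Talagrand's inequality, {\cite[Thms.\ 1.1, 1.2]{KR}}]\label{tal}
Let $\zeta_i$ be independent centred elements of a separable Banach space with $\|\zeta_i\|\le b$. Put $S=\|\sum_i\zeta_i\|$ and $\nu=\sup_{\|x^*\|\le1}\sum_i\E\, x^*(\zeta_i)^2$. For $t>0$, with probability at least $1-2e^{-t}$,
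\[
|S-\E S|\le C\bigl(\sqrt{(\nu+b\,\E S)t}+bt\bigr).
\]
\end{theorem}

In a Hilbert space this implies
\begin{equation}\label{hilb}
\textstyle\|\sum_i\zeta_i\|\prec(\sum_i\E\|\zeta_i\|^2)^{1/2}+b .
\end{equation}

\begin{theorem}[Noncommutative Rosenthal inequality, \cite{JX}]\label{ros}
For $2\le q<\infty$ and independent centred self-adjoint random operators $\zeta_i$,
\[
\textstyle\E\|\sum_i\zeta_i\|_q^q\le C_q\bigl(\|\sum_i\E\zeta_i^2\|_{q/2}^{q/2}+\sum_i\E\|\zeta_i\|_q^q\bigr).
\]
\end{theorem}

\begin{theorem}[Hanson--Wright inequality, \cite{RV}]\label{hw}
Let $\zeta\in\R^n$ have independent centred coordinates bounded by $b$, let $Q$ be a matrix, and let $t\ge1$. With probability at least $1-2e^{-t}$, we have $|\zeta^\top Q\zeta-\E\zeta^\top Q\zeta|\le Cb^2\|Q\|_2\,t$.
\end{theorem}

The following lemma supplies the main example.

\begin{lemma}\label{matern}
Let $\cX=[0,1]^d$, and let $k$ be translation invariant with Fourier transform proportional to $(c+|\cdot|^2)^{-s}$, where $c>0$ and $s>d/2$. Suppose that $\P_X$ has a density $p_X$, and that $p_X$, $v$, $w$ are continuous and positive. Then \eqref{kernel} holds with $\gamma=d/(2s)$.
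\end{lemma}

\begin{proof}
Up to equivalence of norms, $H$ is the Sobolev space of order $s$. Hence the first condition is the Gagliardo--Nirenberg inequality. By Widom's theorem \cite{Widom}, for continuous $h>0$ the number $n_h(t)$ of eigenvalues of $T_h$ above $t$ satisfies $n_h(t)\sim c't^{-\gamma}\int(hp_X)^\gamma dx$ as $t\to0$, where $c'>0$ depends only on $k$. For $u$ near zero, dominated convergence gives, as $\lb\to0$,
\[
\lb^\gamma\tr\log(I+T_{w+uv}/\lb)=\lb^\gamma\int_0^\infty\frac{n_{w+uv}(t)}{t+\lb}\,dt\ \to\ c''\int\bigl((w+uv)p_X\bigr)^\gamma dx .
\]
The left side is concave in $u$ and the limit is differentiable. So the derivatives at $u=0$ converge, which means that $\lb^\gamma N(\lb)\to c''\gamma\int(wp_X)^\gamma\,v/w\,dx>0$.
\end{proof}

\subsection{Proof of Theorem \ref{thmA} and Corollary \ref{cor}}

Fix $p\in(\frac{\gamma}{1+\gamma},\frac12)$, enlarging the $p$ of the theorem if necessary, and write $D=\lb^{-\gamma}$. There are four steps.
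\begin{enumerate}
\item We collect facts on the weights and on $f_{\P,\lb}$.
\item We expand the validation risk for $D\le n^p$. The linearization used here is a Bahadur representation of the kind known for smoothing splines \cite{ShCh}.
\item For the least squares loss we extend the expansion to $D\le n$.
\item We minimize the expansion.
\end{enumerate}

\emph{Step 1.} In the schemes (ef) and (gr), the counts of two distinct observations are asymptotically independent and Poisson, and each of their exponential moments is bounded in $n$. By Chebyshev's inequality, $\overline{e^M}\le C$ with probability tending to one, $\overline{M^2}\to2$, and for $A=A^j$, $V=V^j$,
\begin{equation}\label{weights}
(\overline{A^2},\overline{AV})\to
\begin{cases}(1/\rho,\ 0)&\text{for (or)},\\ (1+1/\rho,\ 1)&\text{for (ef)},\\ (2/\rho,\ 0)&\text{for (gr)}.\end{cases}
\end{equation}
Call $U\in\R^n$ \emph{moderate} if $\overline{|U|^q}\le C_q$ for all $q\ge1$, with constants independent of $n$. Then $\max_i|U_i|\prec1$, and sums and products of moderate vectors are moderate. With probability tending to one, all our weight vectors are moderate. We condition on them. Thus, in Steps 2 and 3, $U,A,V$ are deterministic and moderate, with $A,V\ge0$ and $\overline A=\overline V=1$.

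For $0<\lb\le1$ put
\[
G=(T+\lb)^{-1},\quad J=(TG)^{1/2},\quad\varphi=G^{1/2}\Phi,\quad
\|f\|_\lb^2=\|f\|_w^2+\lb\|f\|_H^2=\|G^{-1/2}f\|^2 .
\]
Then $f(x)=\langle G^{-1/2}f,\varphi(x)\rangle$. Since $w\asymp1$, \eqref{kernel} gives
\begin{equation}\label{basic}
\|f\|_\infty^2\lesssim D\|f\|_\lb^2,\qquad\|\varphi(x)\|^2\lesssim D,\qquad
\P[\varphi\otimes\varphi]\lesssim J^2\le I,\qquad\tr J^2\lesssim D .
\end{equation}
We have $N=N(\lb)=\P\|\xi\varphi\|^2\lesssim D$. Put $N_2=\P\|\xi J\varphi\|^2=\tr(TG^2T_v)$, so that $N_2=N+\lb N'\le N$. As $N'$ is monotone, the monotone density theorem \cite[\S1.7]{BGT} yields $\lb N'\sim-\gamma N$. Hence
\begin{equation}\label{N2}
N_2\sim(1-\gamma)c_0\lb^{-\gamma}\qquad(\lb\to0).
\end{equation}

Write $f_\lb=f_{\P,\lb}$ and $b_\lb=f_\lb-f_0$. By convexity, $f_0$ minimizes $\cR_\P$, and
$a(\lb)+\frac\lb2\|f_\lb\|_H^2\le\frac\lb2\|f_0\|_H^2$.
So the $f_\lb$ are uniformly bounded, and Taylor's formula gives $a(\lb)\asymp\|b_\lb\|_w^2$. It follows that $\|b_\lb\|_\lb^2\lesssim\lb$ and
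\[
\|b_\lb\|_\infty\lesssim\eta:=\lb^{(1-\gamma)/2}.
\]
Let $L_0''=L''(X,Y,f_0(X))$ and $\chi=L'(X,Y,f_\lb(X))-\xi$, so that $\chi=L_0''b_\lb+O(\eta|b_\lb|)$. The first-order condition for $f_\lb$ reads
\begin{equation}\label{foc}
\lb f_\lb=-\P[\chi\Phi].
\end{equation}
It implies $0<\|f_0\|_w\le\|b_\lb\|_w+C\|f_\lb\|_H\lesssim\|b_\lb\|_w/\lb$. Therefore
\begin{equation}\label{abounds}
\lb^2\lesssim a(\lb)\lesssim\lb .
\end{equation}
Equation \eqref{foc} also gives $\|b_\lb+\lb Gf_0\|_\lb\lesssim\eta\|b_\lb\|_w$, whence $a(\lb)\sim\frac12\lb^2\|T^{1/2}Gf_0\|^2$. Since $T$ is injective by \eqref{kernel}, $f_0=T^{1/2}u$ implies $a(\lb)\sim\frac12\lb^2\|u\|^2$, as claimed after Theorem \ref{thmA}.

\medskip
\emph{Step 2.} Put $r^2=r(\lb)^2=a(\lb)+D/n$ and $S_U=\P_U[\xi\varphi]$. We show that w.o.p., simultaneously for all $\lb\le1$ with $D\le n^p$,
\begin{align}
\|f_{A,\lb}-f_\lb+G^{1/2}S_A\|_\lb&\lesssim n^{-\delta}r,\label{lin}\\
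\|G^{1/2}S_U\|_w^2&=\overline{U^2}N_2/n+O(n^{-\delta}r^2),\label{norm}\\
\cR_V(f_{A,\lb})-\cR_V(f_0)&=a(\lb)+\frac{\overline{A^2}N_2-2\overline{AV}N}{2n}+O(n^{-\delta}r^2),\label{val}\\
\cE(f_{A,\lb})&=a(\lb)+\frac{\overline{A^2}N_2}{2n}+O(n^{-\delta}r^2).\label{risk}
\end{align}
First fix $\lb$, and let $\varrho=(\eta+D/\sqrt n)\sqrt{D/n}$. Then
\begin{equation}\label{small}
\varrho+n^{-1/2}\lesssim n^{-\delta}r .
\end{equation}
Indeed, if $\lb\le n^{-1/4}$, then $\eta$, $D/\sqrt n$, and $1/D$ are all $O(n^{-\delta})$. If $\lb>n^{-1/4}$, then $\sqrt{D/n}\le n^{-3/8}$, whereas $r\gtrsim n^{-1/4}$ by \eqref{abounds}.

By \eqref{hilb} and \eqref{basic}, for every fixed bounded function $h$ of $(x,y)$,
\begin{equation}\label{three}
\|S_U\|\prec\sqrt{D/n},\qquad
\|(\P_A-\P)[\chi\varphi]\|\prec\eta\sqrt{D/n},\qquad
\|(\P_A-\P)[h\,\varphi\otimes\varphi]\|_2\prec D/\sqrt n .
\end{equation}
In particular, w.o.p., $\P_A[f^2]+\lb\|f\|_H^2\asymp\|f\|_\lb^2$ for all $f\in H$. The same statements hold for $V$.

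Next apply Theorem \ref{tal} to $S_U$ and to $JS_U$. Here $\nu\lesssim1/n$ and $b\prec\sqrt D/n$, and $b\,\E S\prec Dn^{-3/2}\le1/n$. So both norms deviate from their means by $O_\prec(n^{-1/2})$, and their variances are $O_\prec(1/n)$. Squaring, and using polarization for the second formula, we obtain
\begin{equation}\label{quad}
\|JS_U\|^2=\overline{U^2}N_2/n+O_\prec(\sqrt D/n),\qquad
\langle S_V,S_A\rangle=\overline{AV}N/n+O_\prec(\sqrt D/n).
\end{equation}
Since $\|G^{1/2}S_U\|_w=\|JS_U\|$ and $\sqrt D/n\le r/\sqrt n$, this proves \eqref{norm}.

Let $\ell=-G^{1/2}S_A$. Then $\|\ell\|_\lb\prec\sqrt{D/n}$ and $\|\ell\|_\infty\prec D/\sqrt n$. Let $F=\cR_A+\frac\lb2\|\cdot\|_H^2$. From \eqref{foc} and $(T+\lb)\ell=-\P_A[\xi\Phi]$ we get
\[
G^{1/2}\nabla F(f_\lb+\ell)=(\P_A-\P)[\chi\varphi]+(\P_A-\P)[L_0''\ell\varphi]+\P_A[\psi\varphi],
\]
where the Taylor remainder satisfies $|\psi|\lesssim(\eta+\|\ell\|_\infty)|\ell|$. By \eqref{three} and the Cauchy--Schwarz inequality, this vector has norm $O_\prec(\varrho)$.

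Consider the $\|\cdot\|_\lb$-ball of radius $D^{-1/2}$ around $f_\lb+\ell$. W.o.p.\ its elements are uniformly bounded, so that $F$ is strongly convex on it with respect to $\|\cdot\|_\lb$, with a modulus bounded away from zero. Since $\varrho\lesssim n^{p-1/2}D^{-1/2}$, $F$ is larger on the boundary than at the centre. Hence the minimizer lies in the ball, and
\[
f_{A,\lb}=f_\lb+g,\qquad g=\ell+e,\qquad\|e\|_\lb\prec\varrho .
\]
This proves \eqref{lin}. It also gives $\|g\|_\lb\prec\sqrt{D/n}$ and $\|g\|_\infty\prec D/\sqrt n$.

By Taylor's formula,
\[
\cR_V(f_\lb+g)-\cR_V(f_\lb)=\P_V[\xi g]+\P_V[\chi g]+\tfrac12\P_V[L_0''g^2]+O\bigl((\eta+\|g\|_\infty)\P_V[g^2]\bigr).
\]
The last term is $O_\prec(\varrho r)$. By \eqref{three},
\[
\P_V[\xi g]=-\langle S_V,S_A\rangle+O_\prec(\varrho r),\qquad
\P_V[L_0''g^2]=\|JS_A\|^2+O_\prec(\varrho r),\qquad
(\P_V-\P)[\chi g]\prec\varrho r .
\]
The deterministic vector $\P[\chi\varphi]$ has norm $O(\|b_\lb\|_w)=O(r)$. Thus $\P[\chi e]\prec\varrho r$, and \eqref{hilb}, applied on the real line, gives $\P[\chi\ell]=-\langle\P[\chi\varphi],S_A\rangle\prec r/\sqrt n$. In the same way, $\cR_V(f_\lb)-\cR_V(f_0)=a(\lb)+O_\prec(r/\sqrt n)$. Together with \eqref{small} and \eqref{quad}, this proves \eqref{val}. Replacing $\P_V$ by $\P$ and $S_V$ by $0$ proves \eqref{risk}.

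It remains to make the bounds uniform in $\lb$. For every distribution $\mathrm Q$ we have $\|f_{\mathrm Q,\mu}\|_H\lesssim\mu^{-1/2}$ and, by strong convexity, $\|f_{\mathrm Q,\lb}-f_{\mathrm Q,\mu}\|_H\le|\lb-\mu|\,\|f_{\mathrm Q,\mu}\|_H/\lb$. Thus, for $\lb\ge n^{-1/\gamma}$, the SVMs and the operator $G$ are Lipschitz in $\lb$ with constants polynomial in $n$. The loss is Lipschitz on bounded sets, and $r^2\ge1/n$. A union bound over a grid of mesh $n^{-C}$, with $C$ large, completes the step.

\medskip
\emph{Step 3.} Let $L$ be the least squares loss, let $n^p\le D\le n$, and put $\ve=D/n$. We show that w.o.p., simultaneously for these $\lb$,
\begin{equation}\label{ext}
\text{\eqref{val} and \eqref{risk} hold with an additional error }O(\ve^{3/2}).
\end{equation}
No logarithmic factor may be lost here. When $\ve$ is constant, the normalized empirical covariance need not be close to its mean in operator norm. We therefore use Schatten norms, and count the small eigenvalues by passing to larger values of $\lb$.

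For $h\in\{1,v\}$ let
\[
W(U,h)=\P_U[h\,\varphi\otimes\varphi],\qquad\Delta(U,h)=W(U,h)-\overline U\,\P[h\,\varphi\otimes\varphi],
\]
and let
\[
B_\lb=G^{1/2}\bigl(\P_A[\Phi\otimes\Phi]+\lb\bigr)G^{1/2}=I+\Delta(A,1).
\]
We claim that for each fixed $q\ge2$, w.o.p.,
\begin{equation}\label{schatten}
\|\Delta(U,h)\|_q\lesssim D^{1/q}\sqrt\ve,\qquad\|B_\lb^{-1}-I\|_q\lesssim D^{1/q}\sqrt\ve .
\end{equation}

By \eqref{basic}, the independent summands $\zeta_i$ of $\Delta(U,h)$ satisfy $\sum_i\E\zeta_i^2\lesssim\ve J^2$ and $\sum_i\E\|\zeta_i\|_q^q\lesssim n\ve^q\le D\ve^{q/2}$. Theorem \ref{ros} gives $\E\|\Delta(U,h)\|_q\lesssim D^{1/q}\sqrt\ve$. Every $Q$ in the dual unit ball has $\|Q\|_2\le1$, so that $\P\langle\varphi,Q\varphi\rangle^2\lesssim D\,\P\|Q\varphi\|^2\lesssim D$. Hence Theorem \ref{tal} applies with $\nu\lesssim\ve$ and $b\prec\ve$. Taking $t=\log^2n$ and using $D\ge n^p$, we obtain the first bound in \eqref{schatten}.

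For $j\ge0$ let $m_j$ be the number of eigenvalues of $B_\lb$ below $2^{-j-2}$, and let $\mu=2^j\lb$. On a subspace of $H$ of dimension $m_j$,
\[
\P_A[f^2]+\mu\|f\|_H^2\le2^j\bigl(\P_A[f^2]+\lb\|f\|_H^2\bigr)\le\tfrac14\|f\|_\lb^2\le\tfrac14\|f\|_\mu^2 .
\]
By the min-max principle, $B_\mu$ has at least $m_j$ eigenvalues not exceeding $\frac14$. As long as $\mu^{-\gamma}\ge n^p$, the first bound in \eqref{schatten}, at $\mu$ and with exponent $u=2q/\gamma$, gives
\[
m_j\lesssim\|B_\mu-I\|_u^u\lesssim2^{-j\gamma}D\,(2^{-j\gamma}\ve)^{u/2}\le2^{-j(\gamma+q)}D\ve^{q/2}.
\]
At the first $j$ with $\mu^{-\gamma}<n^p$, \eqref{three} gives $\|B_\mu-I\|<\frac12$. So $m_j$ vanishes from there on. Only $O(\log n)$ events have been used. Since $|x^{-1}-1|\le4|x-1|$ for $x\ge\frac14$,
\[
\|B_\lb^{-1}-I\|_q^q\le4^q\|B_\lb-I\|_q^q+\sum_{j\ge0}2^{(j+3)q}m_j\lesssim D\ve^{q/2}.
\]
This proves \eqref{schatten}. As $q$ is arbitrary, it follows that $\|B_\lb^{-1}\|\prec1$ and $\|W(U,h)\|\prec1$.

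Write $B=B_\lb$. The normal equations give $G^{-1/2}(f_{A,\lb}-f_0)=-B^{-1}(S_A+\lb G^{1/2}f_0)$. Here $\|\lb G^{1/2}f_0\|\lesssim\sqrt\lb$, and $\|S_U\|\prec\sqrt\ve$ by \eqref{hilb}. Consequently
\begin{equation}\label{forms}
\cR_V(f_{A,\lb})-\cR_V(f_0)=-\langle S_V,B^{-1}S_A\rangle+\tfrac12\langle S_A,B^{-1}W(V,1)B^{-1}S_A\rangle+O_\prec(\sqrt{\lb\ve}+\lb).
\end{equation}
Because $p>\gamma/(1+\gamma)$, we have $\lb\le n^{-\delta}\ve$. So both $a(\lb)$ and the error term are $O(n^{-\delta}\ve)$.

Given $X_1,\dots,X_n$, the two inner products are quadratic forms in the independent, centred, bounded variables $\xi_i=f_0(X_i)-Y_i$. The linear map $(\xi_i)\mapsto S_U$ has Hilbert--Schmidt norm $O(\sqrt\ve)$ and operator norm $\|W(U^2,1)/n\|^{1/2}\prec n^{-1/2}$. By Theorem \ref{hw}, the two forms differ by $O_\prec(\ve/\sqrt D)$ from their conditional means
\[
n^{-1}\tr\bigl(B^{-1}W(AV,v)\bigr),\qquad n^{-1}\tr\bigl(B^{-1}W(V,1)B^{-1}W(A^2,v)\bigr).
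\]
Split $B^{-1}$ into $I$ and $B^{-1}-I$, split each $W$ into its mean and $\Delta$, and multiply out. The leading traces are $\overline{AV}N$ and $\overline{A^2}N_2$. The term $\tr\Delta(AV,v)$ is $O_\prec(D/\sqrt n)$ by \eqref{hilb}. Every other term is the trace of a product of $q\in\{2,3,4\}$ factors different from $I$. By \eqref{basic} and \eqref{schatten}, each factor has $q$-norm $O(D^{1/q})$, and at least one has $q$-norm $O(D^{1/q}\sqrt\ve)$. H\"older's inequality bounds such a trace by $O(D\sqrt\ve)$.

This proves \eqref{ext} for \eqref{val}. For \eqref{risk}, replace $S_V$ by $0$ and $W(V,1)$ by $J^2$ in \eqref{forms}. Uniformity in $\lb$ follows as in Step 2, the loss now being quadratic.

\medskip
\emph{Step 4.} Let $\pi(\lb)=(1-\gamma)c_0\lb^{-\gamma}/(2\rho n)$, and let $\CV^0_\sigma=K^{-1}\sum_j\cR_{V^j}(f_0)$, which does not depend on $\lb$. By \eqref{weights},
\[
\rho\bigl(\overline{A^2}-2\overline{AV}/(1-\gamma)\bigr)\to\theta_\sigma .
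\]
Average \eqref{val} and \eqref{ext} over the folds. For $\lb\le n^{-1/4}$ use \eqref{kernel} and \eqref{N2}, and for $\lb>n^{-1/4}$ use $D/n=o(a(\lb))$. We find that, with probability tending to one and uniformly in $\lb$,
\begin{equation}\label{cv}
\CV_\sigma(\lb)-\CV^0_\sigma=a(\lb)+\theta_\sigma\pi(\lb)+o(r^2)+O\bigl((D/n)^{3/2}\bigr).
\end{equation}
This holds for $D\le n^p$, and for $D\le n$ in the least squares case. Note that $r^2\asymp a(\lb)+\pi(\lb)$. Under the hypotheses of Theorem \ref{thmA}, the last term is $o(r^2)$ on $[\lb_n,1]$. Moreover, $n\lb_n^{1+\gamma}\to0$ and \eqref{abounds} imply
\begin{equation}\label{end}
a(\lb_n)=o(\pi(\lb_n)),\qquad e_n\lesssim n^{-1/(1+\gamma)}=o(\pi(\lb_n)).
\end{equation}

(a) Here $\theta_\ef<0$. The right side of \eqref{cv} is at least $(\theta_\ef-o(1))\pi(\lb)$ on $[\lb_n,1]$, and at $\lb_n$ it equals $(\theta_\ef+o(1))\pi(\lb_n)$. Hence $\pi(\lb_\ef)\ge(1-o(1))\pi(\lb_n)$, that is, $\lb_\ef/\lb_n\to1$. The assertions on $\cE(f_\ef)$ follow from \eqref{risk} and \eqref{ext} with $A=M$, and from \eqref{end}.

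If $\lb_n^{-\gamma}\le n^p$, then \eqref{lin} and \eqref{norm} with $U=M-\one$ give $\omega_\ef^2\sim N_2(\lb_n)/n$. For the least squares loss we have $\cE(f)=\frac12\|f-f_0\|_w^2$. So \eqref{risk} and \eqref{ext} for $A=M$ and $A=\one$, together with the triangle inequality, give $\omega_\ef\ge(\sqrt2-1-o(1))(N_2(\lb_n)/n)^{1/2}$. We show below that $\omega_\orig^2\lesssim e_n$. In both cases \eqref{end} then yields $\omega_\ef/\omega_\orig\to\infty$.

(b) Here $\theta_\sigma>0$, so that
\begin{equation}\label{comp}
\CV_\sigma(\lb)-\CV^0_\sigma\asymp r(\lb)^2\qquad\text{on }[\lb_n,1].
\end{equation}
By \eqref{end}, every $\lb\le1$ with $r(\lb)^2\lesssim e_n$ lies in this interval for large $n$. Hence $r(\lb_\sigma)^2\lesssim e_n$. In particular $\lb_\sigma\to0$ by \eqref{abounds}, and $\lb_\sigma^{-\gamma}\lesssim n^{\gamma/(1+\gamma)}$, so Step 2 applies at $\lb_\sigma$. It gives $\cE(f_\sigma)\lesssim e_n$ and $\omega_\sigma^2\lesssim e_n$.

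Now assume \eqref{bias}. The function $a_0\lb^\beta+\theta_\sigma\pi(\lb)$ is minimal at $\lb_\sigma^\circ=(c_1\theta_\sigma/n)^{1/(\beta+\gamma)}$, where $c_1$ does not depend on $\sigma$. We have $r(\lb_\sigma^\circ)^2\asymp e_n\asymp\pi(\lb_\sigma^\circ)$. The value of the function at $x\lb_\sigma^\circ$ is its minimum times $(\gamma x^\beta+\beta x^{-\gamma})/(\beta+\gamma)$. Comparing \eqref{cv} at $\lb_\sigma$ and at $\lb_\sigma^\circ$, we see that this factor tends to one for $x=\lb_\sigma/\lb_\sigma^\circ$. Hence $\lb_\sigma/\lb_\sigma^\circ\to1$.

Finally, $\overline{(M-\one)^2}\to1$. By \eqref{lin} and \eqref{norm}, uniformly for $\lb\asymp n^{-1/(\beta+\gamma)}$,
\[
\|f_{\one,\lb}-f_{\P,\lb}\|_w^2\sim\|f_{M,\lb}-f_{\one,\lb}\|_w^2\sim(1-\gamma)c_0\lb^{-\gamma}/n .
\]
This gives the remaining limits and proves Theorem \ref{thmA}.

For Corollary \ref{cor}, note that $\theta_\ef<1<\theta_\gr$. By the theorem, $\Pr(\omega_\gr<\omega_\orig)\to1$, and $\Pr(\omega_\ef>\omega_\orig)\to1$ if $\theta_\ef\ne0$. The corresponding conditional probabilities given the data then tend to one as well. Since $\omega_\orig$ is a function of the data, we get $q_\gr<\omega_\orig$ and $q_\ef\ge\omega_\orig$, respectively, with probability tending to one. \hfill$\blacksquare$

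\subsection{Proof of Theorem \ref{thmB}}

For part (b), we have $D/n\le\tau_0^{-\gamma}$ on $[\lb_n,1]$. If $\tau_0$ is large, \eqref{cv} therefore still implies \eqref{comp}. The rest of Step 4(b) only involves parameters with $D\le n^p$ and applies without change.

The proof of part (a) has three steps.
\begin{enumerate}
\item The selected parameter is smaller than some $\mu\asymp n^{-1/\gamma}$.
\item For every $\lb\le\mu$, the SVM transmits the noise in a number of directions proportional to $n$.
\item This keeps $f_{M,\lb}$ away from $f_0$, simultaneously for all $\lb\in[e^{-n},\mu]$.
\end{enumerate}
The monotonicity in $\lb$ used in the second step is taken from \cite{LZL}, where it yields lower bounds of order $n^{-\kappa}$, for every $\kappa>0$, on the conditional mean squared error of kernel interpolation. Constant lower bounds for Sobolev kernels are given in \cite{Buchholz,Haas}. We need a constant bound for resampled data and a data-dependent $\lb$.

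\medskip
\emph{Step 1.} Since $\theta_\ef<0$, we can fix $\ve_1\in(0,\min\{1,\tau^{-\gamma}\})$ so small that the right side of \eqref{cv} is at most $-c\ve_1$ at $D=\ve_1n$. The corresponding $\lb$ belongs to $[\lb_n,1]$. For $0<\ve_2\le1$ and $D\le\ve_2n$, the right side of \eqref{cv} is at least $-C\ve_2$. Hence, for every sufficiently small fixed $\ve_2$,
\[
\Pr(\lb_\ef\le\mu)\to1,\qquad\mu:=(\ve_2n)^{-1/\gamma}.
\]

\emph{Step 2.} Condition on a moderate $M$, and let $\mathcal I=\{i:M_i\ge1\}$. Let $\Psi:\R^{\mathcal I}\to H$ map the $i$-th unit vector to $\sqrt{M_i/n}\,\Phi(X_i)$. Put $\Gamma=\Psi^*\Psi$ and $y=(\sqrt{M_i/n}\,Y_i)_{i\in\mathcal I}$. Then $f_{M,\lb}=\Psi(\Gamma+\lb)^{-1}y$, and so
\[
\|f_{M,\lb}-f_0\|_w=\|Q_\lb y-T^{1/2}f_0\|,\qquad Q_\lb:=T^{1/2}\Psi(\Gamma+\lb)^{-1}.
\]
In the rest of this step, $D,J,B,W$ are taken at $\mu$ and with $A=M$. For $\lb\le\mu$ we have $(\Gamma+\lb)^{-2}\ge(\Gamma+\mu)^{-2}$. Hence
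\[
Q_\lb Q_\lb^*\ge Q_\mu Q_\mu^*=JB^{-1}W(M,1)B^{-1}J=J^4+\Xi ,
\]
where $\|\Xi\|_2^2\lesssim\ve_2D$ w.o.p., by \eqref{schatten} and H\"older's inequality.

We have $0\le J\le I$ and $\tr J^2\lesssim D$. Since $T_v\lesssim T$, also $\tr J^4\gtrsim N_2\gtrsim D$. The eigenvalues of $J^2$ below $c$ contribute at most $c\tr J^2$ to $\tr J^4$. So there is $c_2>0$, independent of $\ve_2$, such that $J^4$ has at least $2c_2D$ eigenvalues above $2c_2^2$. If $\ve_2$ is small enough, $\Xi$ has at most $c_2D$ eigenvalues of modulus above $c_2^2$. Fix such an $\ve_2$. By Weyl's inequality, w.o.p.\ every $Q_\lb$ with $\lb\le\mu$ has at least $c_2\ve_2n$ singular values above $c_2$.

\medskip
\emph{Step 3.} Condition also on $X_1,\dots,X_n$ in the event just described, and fix $\lb\le\mu$. Let $\Pi$ be the orthogonal projection onto the span of the right singular vectors of $Q_\lb$ with singular values above $c_2$. By the singular value decomposition, there is a vector $z$, not depending on the $Y_i$, such that
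\begin{equation}\label{svd}
\|Q_\lb y'-T^{1/2}f_0\|\ge c_2\|\Pi y'-z\|\qquad\text{for all }y'\in\R^{\mathcal I}.
\end{equation}
Let $y^\circ=(-\sqrt{M_i/n}\,\xi_i)_{i\in\mathcal I}$ be the centred version of $y$. Then $\Pi y-z$ differs from $\Pi y^\circ$ by a multiple of a fixed unit vector $z_0$. Thus
\[
\|\Pi y-z\|^2\ge\|\Pi y^\circ\|^2-\langle\Pi y^\circ,z_0\rangle^2 .
\]
The last square is $O_\prec(1/n)$ by \eqref{hilb}. The mean of $\|\Pi y^\circ\|^2$ is at least $(\inf v)\operatorname{rank}(\Pi)/n\ge c_2\ve_2\inf v$, and by Theorem \ref{hw} the deviation from the mean is $O_\prec(n^{-1/2})$. Hence $\|\Pi y-z\|\ge c_3$ w.o.p., with a constant $c_3>0$ independent of $\lb$.

By a union bound this holds simultaneously at all points of a geometric grid with ratio $1+1/n$ which starts at $\mu$ and covers $[e^{-n},\mu]$, because this grid has $O(n^2)$ points. Given $\lb'\in[e^{-n},\mu]$, choose a grid point $\lb\in[\lb',(1+1/n)\lb']$. Then $Q_{\lb'}y=Q_\lb y'$ with $y'=(\Gamma+\lb)(\Gamma+\lb')^{-1}y$. Since $Y$ is bounded, $\|y'-y\|\le\|y\|/n\lesssim1/n$. Now \eqref{svd} gives, w.o.p.,
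\[
\inf_{e^{-n}\le\lb'\le\mu}\|f_{M,\lb'}-f_0\|_w\ge c_2\bigl(c_3-O(1/n)\bigr).
\]
Together with Step 1 this proves the theorem. \hfill$\blacksquare$

\end{document}
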